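# The Number of Constraint Gradients Needed for Optimization with a Functional Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the gradients $\nabla_z\phi(z,\omega)$ needed to find an $\varepsilon$-stationary point of a nonconvex problem with the constraint $\max_{\omega\in[0,1]^d}\phi(z,\omega)\le0$. Function values are available exactly, the gradients are bounded and Lipschitz in $z$, the initial gap is bounded, and all counts must be independent of the dimension of $z$.

If $\nabla_z\phi$ has Hölder smoothness $s$ in $\omega$, the optimal number has order $\varepsilon^{-2-2d/(d+2s)}$ for deterministic algorithms and $\varepsilon^{-2-2d/(d+3s)}$ for randomized ones. For $d=s=1$ these orders are $\varepsilon^{-8/3}$ and $\varepsilon^{-5/2}$.

If instead $d=1$ and every superlevel set of $\phi(z,\cdot)$ consists of at most $k$ intervals, then $O(k\varepsilon^{-2}\log(1/\varepsilon))$ gradients suffice. For $k$ between a constant and order $\varepsilon^{-2}$, this is optimal among deterministic algorithms up to the logarithm. One algorithm, given neither $s$ nor $k$, attains both deterministic upper bounds.

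## 1. Introduction.

The subject of this paper is the cost of finding an approximately stationary point of

$$\min\{f(z)\mid \phi(z,\omega)\le 0\ \ \forall\omega\in\Omega\},$$

where $z\in R^n$, $\Omega=[0,1]^d$, and no convexity or concavity is assumed. In control and structural design $\omega$ is a frequency or a time. One simulation gives the whole response $\phi(z,\cdot)$, while its sensitivities to many design parameters are far more expensive.

Polak and Mayne [1] therefore inspect the response on all of $\Omega$, but build their search direction from one gradient for each interval on which the constraint is nearly active. The selection was refined by Gonzaga, Polak and Trahan [2], Panier and Tits [3], and Zhou and Tits [4]. These papers prove convergence. They do not determine how few gradients are enough.

Without constraints, the optimal number has order $\varepsilon^{-2}$ [5]. For general Lipschitz weakly convex functions, a class which contains $\max_\omega\phi(\cdot,\omega)$, it has order $\varepsilon^{-4}$ [6,7]. On an interval, with $\nabla_z\phi$ Lipschitz in $\omega$, differentiating on a fine grid at every step gives $\varepsilon^{-3}$. Recent bounds for nonconvex semi-infinite problems [8,9] assume concavity or a Polyak–Łojasiewicz condition in $\omega$. They also charge for the inner maximization, which we do not.

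In the model of Section 2, with the problem constants fixed and $\varepsilon\to0$, we prove the following orders.

| Assumption on the dependence on $\omega$ | Algorithms | Sufficient | Necessary |
|---|---|---|---|
| $\nabla_z\phi$ has Hölder smoothness $s$ | deterministic | $\varepsilon^{-2-2d/(d+2s)}$ | the same |
| $\nabla_z\phi$ has Hölder smoothness $s$ | randomized | $\varepsilon^{-2-2d/(d+3s)}$ | the same |
| $d=1$, at most $k$ intervals above each level | deterministic | $k\varepsilon^{-2}\log(1/\varepsilon)$ | $k\varepsilon^{-2}$, if const $\le k\lesssim\varepsilon^{-2}$ |

Thus the fine grid is not optimal, and randomization lowers the exponent although the data are exact. The last line shows that the budget of one gradient per interval proposed in [1] is correct up to a logarithm, provided the number of intervals is bounded uniformly. This holds, for example, when $\phi(z,\cdot)$ is rational of bounded degree.

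Several ingredients have precedents. The deterministic algorithm is the center of gravity method of Levin and Newman (see [10]) with a Gaussian weight; cuts through the mean of a log-concave prior are used for learning in [11]. Its analysis uses shifted small-ball probabilities, as in [12], and a standard chaining estimate [13]. The randomized algorithm corrects old gradients by sampling, as in [14]. The lower bounds use chains and random embeddings [5,15], and a gate controlled by a block of hidden coordinates, as in [7].

## 2. Definitions and Assumptions.

Let $\psi(z)\triangleq\max_{\omega\in\Omega}\phi(z,\omega)$ and $\psi_+\triangleq\max\{0,\psi\}$. We study

**P1.** $\min\{f(z)\mid\psi(z)\le0\}$,

from a given point $z_0$, which need not be feasible. Norms are Euclidean. Two assumptions are always in force.

**A1.** $\phi$ and $\nabla_z\phi$ are continuous. The gradients of $f$ and of every $\phi(\cdot,\omega)$ are $L$-Lipschitz and have norm at most $K$.

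**A2.** If $z_0$ is feasible, $f(z_0)$ exceeds the infimum in P1 by at most $\Delta$. Otherwise, $\psi(z_0)$ plus the oscillation of $f$ on the feasible set (zero if that set is empty) is at most $\Delta$.

Each result uses one of two further assumptions.

**A3.** Let $s>0$ and $s_0=\lceil s\rceil-1$. For every $z$, the partial derivatives of $\omega\mapsto\nabla_z\phi(z,\omega)$ of order at most $s_0$ have norm at most $K$. Those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $K$.

**A4.** $d=1$, and for every $z$ and every real $a$ the set $\{\omega\mid\phi(z,\omega)\ge a\}$ is a union of at most $k$ intervals.

A4 is a uniform version of assumption A5 of [1].

**Stationarity.** Let $I=\Omega\cup\{o\}$, where $o$ is an extra index for the objective. At a current point $z$, define

$$A_o(h)\triangleq f(z+h)-f(z)-\psi_+(z),\qquad A_\omega(h)\triangleq\phi(z+h,\omega)-\psi_+(z).$$

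Put $g_i=\nabla A_i(0)$, $\ell_i(h)=A_i(0)+\langle g_i,h\rangle$, $A=\max_iA_i$ and $\ell=\max_i\ell_i$. Then

$$A_i(0)\le0,\qquad |A_i(h)-\ell_i(h)|\le L\|h\|^2/2. \tag{1}$$

A *multiplier* is a finitely supported probability vector $\lambda$ on $I$ such that

$$\Big\|\sum\lambda_ig_i\Big\|\le\varepsilon,\qquad -\sum\lambda_iA_i(0)\le\varepsilon^2/L. \tag{2}$$

We call $z$ *$\varepsilon$-stationary* if a multiplier exists. At a feasible point, (2) is an approximate Fritz John condition. If $\psi(z)$ is much larger than $\varepsilon^2/L$, then $\lambda_o$ is small and $z$ is nearly stationary for the constraint violation. As in [1], one condition covers both phases.

**Cost.** An algorithm may make two kinds of call.

- A *scan* at $z$ returns $f(z)$ and the function $\phi(z,\cdot)$, together with their derivatives in one chosen direction $h\in R^n$.
- A *gradient call* returns $\nabla f(z)$, or $\nabla_z\phi(z,\omega)$ for one chosen $\omega$.

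Directional derivatives are included because [1] uses them. Our algorithms do not.

Algorithms are arbitrary measurable rules whose total number of calls is bounded independently of $n$. Without this restriction, $n$ scans would give every gradient. The *cost* is the largest number of gradient calls made in any run. A deterministic algorithm *solves* a class of problems if it returns an $\varepsilon$-stationary point of every member, in every dimension. A randomized algorithm must do so with probability at least $2/3$.

Throughout,

$$T_\varepsilon\triangleq L\Delta/\varepsilon^2\ge1,\qquad G\triangleq K/\varepsilon\ge1,\qquad r\triangleq\varepsilon/(16L).$$

The letters $c,C$ denote positive constants depending at most on $d$ and $s$. A step $h$ is *successful* if $A(h)\le-\varepsilon r/4$. All propositions are proved in the Appendix.

**Proposition 1.** (i) If a compact set $I'\subset I$ supports no multiplier, there is an $h^*$ with $\|h^*\|\le r$ and $\ell_i(h^*)\le-\varepsilon r$ for all $i\in I'$.

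(ii) A sequence of successful steps from $z_0$ has length at most $64T_\varepsilon+1$. #

## 3. The Deterministic Algorithm.

The algorithm seeks a successful step by cutting planes. A Gaussian measure takes the place of volume, which removes the dependence on $n$.

**Algorithm I.**

*Data:* $z_0$, $L$, $\varepsilon$.

*Step 0:* Set $z=z_0$ and scan at $z$.

*Step 1:* Set $m=1$.

*Step 2:* Let $\mu$ be the centered Gaussian measure on $R^n$ with covariance $r^2/m$ times the identity. Set $X_0=R^n$, $j=0$.

*Step 3:* Let $h_j$ be the mean of $\mu$ conditioned on $X_j$. Scan at $z+h_j$. If $h_j$ is successful, replace $z$ by $z+h_j$ and go to Step 1.

*Step 4:* Choose $i_j$ with $A_{i_j}(h_j)=A(h_j)$ and evaluate $g_{i_j}$. If $\{i_0,\dots,i_j\}$ supports a multiplier, return $z$ and stop.

*Step 5:* Set $X_{j+1}=\{h\in X_j\mid\langle g_{i_j},h-h_j\rangle\le0\}$ and increase $j$ by one. If $j<4m$, go to Step 3. Otherwise double $m$ and go to Step 2. #

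A *pass* begins at Step 2, and is *complete* if it makes all $4m$ cuts. Below, $\xi$ is a standard Gaussian vector in $R^n$.

**Proposition 2.** After a complete pass there is an $h^*$ with $\|h^*\|\le r$ such that $\sigma_j\triangleq-\ell_{i_j}(h^*)\ge\varepsilon r$ for all $j<4m$, and the vectors $u_j\triangleq rg_{i_j}/\sigma_j$ satisfy

$$\Pr\Big\{\max_{j<4m}|\langle u_j,\xi\rangle|\le\sqrt m/2\Big\}<e^{-m}. \tag{3}$$

\#

Each of A3 and A4 makes (3) impossible for large $m$.

**Proposition 3.** A pass cannot be complete if either

(a) A3 holds and $m\ge CG^{2d/(d+2s)}$, or

(b) A4 holds and $m\ge Ck\log(2G)$. #

**Theorem 1.** Assume A1, A2 and either A3 or A4. Algorithm I returns an $\varepsilon$-stationary point and a multiplier. The total number of scans and gradient calls is at most

$$CT_\varepsilon\,G^{2d/(d+2s)}\ \text{ under A3},\qquad CT_\varepsilon\,k\log(2G)\ \text{ under A4}.$$

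*Proof.* Let $m_*\ge1$ be the relevant threshold in Proposition 3. At any one point $z$, the values of $m$ are powers of two below $2m_*$, so Steps 3 and 4 are executed at most $16m_*$ times. By Proposition 1(ii), at most $64T_\varepsilon+2$ points are visited. The algorithm can stop only in Step 4. #

## 4. The Randomized Algorithm.

Assume A3. For $\nu\ge0$, divide $\Omega$ into $2^{\nu d}$ equal cubes. Let $\mathcal I_\nu$ be continuous piecewise tensor-product Lagrange interpolation, of degree $\lceil s\rceil$ in each variable, at equally spaced nodes which include the vertices. It has at most $C2^{\nu d}$ nodes, its Lebesgue constant is at most $C$, and $\mathcal I_{\nu+1}\mathcal I_\nu=\mathcal I_\nu$. For $g=\nabla_z\phi(z,\cdot)$, Taylor's theorem gives

$$\sup_\Omega\|g-\mathcal I_\nu g\|\le C_1K2^{-\nu s}. \tag{4}$$

The constant $C_1$ is independent of $n$, since the scalar estimate applies to $\langle g,v\rangle$ for every unit vector $v$.

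The next algorithm keeps a coarse interpolant for about $\sqrt m$ rounds and corrects it by sampling.

**Algorithm II.**

*Data:* $z_0,L,K,\Delta,s,\varepsilon$ and an integer $m\ge1$. Put

$$\delta=2\varepsilon\sqrt m,\quad J=1024m,\quad \alpha=r/(\delta\sqrt J),\quad t_*=6\lfloor64T_\varepsilon+1\rfloor.$$

Let $\nu\ge0$ be the least integer with $C_1K2^{-\nu s}\le\varepsilon\sqrt m$.

*Step 0:* Set $z=z_0$, $t=0$, and scan at $z$.

*Step 1:* Record $z_t=z$. If $\lceil\sqrt m\rceil$ divides $t$, compute $\hat g_o=\nabla f(z)$ and $\hat g_\omega=(\mathcal I_\nu\nabla_z\phi(z,\cdot))(\omega)$.

*Step 2:* Set $y_0=0$. For $j=0,\dots,J-1$, scan at $z+y_j$ and find a saddle point $(h_j,\lambda^j)$ of

$$\min_{\|h\|\le r}\ \max_\lambda\ \sum_i\lambda_i\big[A_i(y_j)+\langle\hat g_i,h-y_j\rangle\big]+\frac{\|h-y_j\|^2}{2\alpha}, \tag{5}$$

where $\lambda$ ranges over finitely supported probability vectors on $I$. Draw $i$ from $\lambda^j$ and evaluate $g_i$. Let $y_{j+1}$ be the projection of $h_j-\alpha(g_i-\hat g_i)$ on the ball $\|h\|\le r$.

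*Step 3:* Let $\bar h$ be the average of the $h_j$, and scan at $z+\bar h$. If $\bar h$ is successful, replace $z$ by $z+\bar h$. Increase $t$ by one. If $t<t_*$, go to Step 1.

*Step 4:* Return $z_t$ with $t$ drawn uniformly from $\{0,\dots,t_*-1\}$. #

The saddle point exists because the convex hull of the points $(A_i(y_j),\hat g_i)\in R^{n+1}$ is compact.

**Proposition 4.** If $z_t$ is not $\varepsilon$-stationary then, conditionally on the past, round $t$ produces a successful step with probability at least $1/2$. #

Define

$$m_R\triangleq\max\Big\{G^{2d/(d+3s)},\ \big(G^d/T_\varepsilon^{\,s}\big)^{2/(d+2s)}\Big\}.$$

This is the solution of

$$m\min\{T_\varepsilon,\sqrt m\}=(G/\sqrt m)^{d/s}. \tag{6}$$

For fixed $L,K,\Delta$ and small $\varepsilon$, the first term in the maximum is the larger.

**Theorem 2.** Assume A1–A3 and take $m=\lceil m_R\rceil$. Algorithm II returns an $\varepsilon$-stationary point with probability at least $2/3$. It makes at most $CT_\varepsilon m_R$ scans and gradient calls.

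*Proof.* By Propositions 1(ii) and 4, the expected number of rounds at points which are not $\varepsilon$-stationary is at most $t_*/3$. This proves the first assertion.

Steps 2 and 3 make at most $CT_\varepsilon m$ calls in all. The interpolant is computed at most $C(1+T_\varepsilon/\sqrt m)$ times. By (6), each computation takes at most $Cm\min\{T_\varepsilon,\sqrt m\}$ gradient calls. The product of these two bounds is at most $CT_\varepsilon m$. #

## 5. The Lower Bounds.

The hard problems are assembled from finite families $F_1,\dots,F_N:R^n\to R$ whose gradients are close to one another. For such a family, a scan returns all values and directional derivatives, and a gradient call returns one $\nabla F_i(z)$. Call $z$ *$\eta$-critical* if some probability vector $\lambda$ satisfies

$$\Big\|\sum\lambda_i\nabla F_i(z)\Big\|\le\eta,\qquad\sum\lambda_i\big(\max_jF_j(z)-F_i(z)\big)\le\eta.$$

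**Proposition 5.** There are absolute constants $C_2\ge1$ and $\eta\in(0,1)$ with the following property. Let $T\ge1$ and $m\ge16$ be integers, and consider an algorithm for families of size $N$ which makes at most $Tm/4$ gradient calls. Suppose that either

- the algorithm is deterministic and $N=m$, or
- the algorithm is randomized and $N=1+m\min\{T,\lceil4\sqrt m\rceil\}$.

Then there is a family, in some dimension, such that

(i) each $\nabla F_i$ is $C_2$-Lipschitz and has norm at most $C_2(\sqrt T+\sqrt m)$;

(ii) $\|\nabla F_i-\nabla F_j\|\le C_2\sqrt m$ and $|F_i-F_j|\le C_2m$ everywhere;

(iii) $\max_iF_i(0)=0$ and $\max_iF_i\ge-C_2T$ everywhere;

(iv) the output is $\eta$-critical with probability less than $2/3$. #

**Theorem 3.** There are constants $c,C_0>0$, depending only on $d$ and $s$, such that the following hold whenever $C_0\le T_\varepsilon\le G^2$.

(a) A deterministic algorithm which solves the class A1–A3 has cost at least $cT_\varepsilon G^{2d/(d+2s)}$.

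(b) A randomized algorithm which solves the class A1–A3 has cost at least $cT_\varepsilon m_R$.

(c) If $C_0\le k\le G^2$, a deterministic algorithm which solves the class A1, A2, A4 has cost at least $cT_\varepsilon k$. Here the constants are absolute.

*Proof.* Divide $\Omega$ into $\lceil N^{1/d}\rceil^d$ equal cubes. On $N$ of them place rescaled copies $\beta_1,\dots,\beta_N$ of a fixed smooth bump, with values in $[0,1]$, supported in the cube and equal to 1 at its center. For $d=1$ take the bump unimodal. Given a family satisfying (i)–(iii), define on $R^n\times R$

$$f(z,z')=z',\qquad\phi(z,z',\omega)=F_1(z)+\sum_i\beta_i(\omega)\big(F_i(z)-F_1(z)\big)-z'. \tag{7}$$

For each $\omega$, the function $\phi+z'$ is a convex combination of at most two of the $F_i$, and $\psi=\max_iF_i-z'$. The origin is feasible, with gap at most $C_2T$. A scan of (7) requires one scan of the family, and a gradient call requires at most two gradient calls.

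The gradients in (7) have norm at most $C(\sqrt T+\sqrt m)$. By (ii), A3 holds with constant $C(\sqrt T+\sqrt m\,N^{s/d})$. For $d=1$, $\phi$ has at most $2N$ monotone pieces in $\omega$, so A4 holds whenever $k\ge2N$.

Put $\varepsilon_0=\eta/3$. Suppose some $\lambda$ makes both left-hand sides of (2) at most $\varepsilon_0$ for (7). The $z'$ component gives $|2\lambda_o-1|\le\varepsilon_0$, so $1-\lambda_o\ge1/3$. Also $\psi_+-\phi\ge\max_iF_i-(\phi+z')$. Normalizing the restriction of $\lambda$ to $\Omega$ and expanding the convex combinations therefore shows that $z$ is $\eta$-critical.

Now put $\varepsilon_1=\varepsilon/\varepsilon_0$ and $L_1=L/C_2$, and replace each function $u$ in (7) by $(\varepsilon_1^2/L_1)\,u(L_1\,\cdot\,/\varepsilon_1)$, leaving $\omega$ unchanged. The gradients become $L$-Lipschitz. By the preceding paragraph, an $\varepsilon$-stationary point of the scaled problem yields an $\eta$-critical point of the family. The scaled problem satisfies A1 and A2 if

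$$T\le cT_\varepsilon,\qquad\sqrt T+\sqrt m\le cG,$$

and it satisfies A3 if also $\sqrt m\,N^{s/d}\le cG$.

For a small constant $c'$, take $T=\lfloor c'T_\varepsilon\rfloor$ and, in the three cases respectively,

$$m=\lfloor c'G^{2d/(d+2s)}\rfloor,\qquad m=\lfloor c'm_R\rfloor,\qquad m=\lfloor c'k\rfloor.$$

The required conditions then hold. In case (b) this follows from (6) and $N\le6m\min\{T_\varepsilon,\sqrt m\}$. If $C_0$ is large, then $T\ge1$ and $m\ge16$. Proposition 5 shows that $Tm/8$ gradient calls do not suffice. #

The condition $T_\varepsilon\le G^2$ means $\Delta\le K^2/L$. The classes grow with $\Delta$, so the orders in Section 1 hold for all fixed positive $L,K,\Delta$.

The hard problems satisfy a uniform constraint qualification, since increasing $z'$ lowers every constraint at the same rate. For $s=1$, property (ii) also bounds their second derivatives in $\omega$ by $CK^2/L$. Hence the exponents $8/3$ and $5/2$ remain optimal when the full gradient of $\phi$ is required to be Lipschitz jointly in $(z,\omega)$.

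## 6. Conclusion.

For Hölder classes, Theorems 1–3 determine the number of gradients up to constant factors, including the dependence on $L$, $K$ and $\Delta$ when $C_0\varepsilon^2\le L\Delta\le K^2$. The upper bounds count scans as well, so the same orders hold if scans and gradient calls have the same price.

These are statements about information in high dimension. Arithmetic is not counted, and Algorithm I uses exact means of Gaussian measures on polyhedra. The lower bounds do not cover an oracle which differentiates an arbitrary weighted sum of constraints at unit cost. Under A4 we have not determined whether the logarithm is necessary, or how much randomization can save.

## Appendix

**Proof of Proposition 1.** (i) By the minimax theorem,

$$\min_{\|h\|\le r}\max_{i\in I'}\ell_i(h)=\max_\lambda\Big\{\sum\lambda_iA_i(0)-r\Big\|\sum\lambda_ig_i\Big\|\Big\},$$

where $\lambda$ is supported in $I'$. Both terms in braces are nonpositive. Since (2) fails, one of them is below $-\varepsilon r$.

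(ii) At an infeasible point, a successful step lowers $\psi$ by at least $\varepsilon r/4=\varepsilon^2/(64L)$. At a feasible point, it preserves feasibility and lowers $f$ by at least the same amount. Apply A2, allowing one extra step for entry into the feasible set. #

**Fact 1.** Let $\mu$ be a centered Gaussian measure with covariance $\sigma^2$ times the identity.

(i) Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ [16].

(ii) For a finite or countable collection of slabs $S_j=\{v\mid|\langle e_j,v\rangle|\le a_j\}$, we have $\mu(\bigcap S_j)\ge\prod\mu(S_j)$ [17].

(iii) If $S=-S$, then $\mu(h+S)\ge e^{-\|h\|^2/(2\sigma^2)}\mu(S)$.

(iv) The mean $h$ of $\mu$ conditioned on $X$ satisfies $\|h\|^2\le2\sigma^2\log(1/\mu(X))$.

*Proof of (iii) and (iv).* By symmetry,

$$\mu(h+S)=e^{-\|h\|^2/(2\sigma^2)}\int_S\cosh(\langle h,v\rangle/\sigma^2)\,d\mu(v),$$

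which gives (iii). Jensen's inequality gives

$$e^{\|h\|^2/\sigma^2}\le\mu(X)^{-1}\int_Xe^{\langle h,v\rangle/\sigma^2}d\mu(v)\le\mu(X)^{-1}e^{\|h\|^2/(2\sigma^2)},$$

which is (iv). #

**Proof of Proposition 2.** The selected indices support no multiplier, so Proposition 1(i) supplies $h^*$. Fact 1(i) gives $\mu(X_j)\ge e^{-j}$, and Fact 1(iv) then gives $\|h_j\|^2\le8r^2$. Since $h_j$ was not successful, (1) yields

$$\ell_{i_j}(h_j)>-\varepsilon r/4-4Lr^2=-\varepsilon r/2.$$

In particular $\ell_{i_j}$ is not constant, so $g_{i_j}\ne0$. Applying Fact 1(i) to the discarded half-spaces gives

$$\mu(X_{4m})\le(1-1/e)^{4m}<e^{-3m/2}.$$

Let $S=\{v\mid|\langle g_{i_j},v\rangle|\le\sigma_j/2\ \ \forall j<4m\}$. For $v\in S$ and every $j$,

$$\ell_{i_j}(h^*+v)\le-\sigma_j/2\le-\varepsilon r/2<\ell_{i_j}(h_j).$$

Thus $h^*+S\subset X_{4m}$. By Fact 1(iii), $e^{-m/2}\mu(S)<e^{-3m/2}$. Finally, $\mu(S)$ is the probability in (3). #

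**Proof of Proposition 3.** We contradict (3) in each case.

(a) Since $\sigma_j\ge\varepsilon r$, the event in (3) contains the event

$$\sup_{i\in I}|\langle g_i,\xi\rangle|\le a,\qquad a\triangleq\varepsilon\sqrt m/2. \tag{8}$$

With $\mathcal I_{-1}=0$, we have the uniformly convergent expansion $g=\sum_{\nu\ge0}\mathcal I_\nu(g-\mathcal I_{\nu-1}g)$. Let $E_\nu$ consist of the values of $g-\mathcal I_{\nu-1}g$ at the nodes of $\mathcal I_\nu$, multiplied by the Lebesgue constant. Add $g_o$ to $E_0$. By (4), $E_\nu$ has at most $C2^{\nu d}$ elements, each of norm at most $CK2^{-\nu s}$, and

$$\sup_i|\langle g_i,\xi\rangle|\le\sum_\nu\max_{e\in E_\nu}|\langle e,\xi\rangle|.$$

Let $\nu_0\ge0$ be the least integer with $K2^{-\nu_0s}\le a$. For small $c$, (8) follows from the inequalities

$$|\langle e,\xi\rangle|\le c\,a\,2^{-s|\nu-\nu_0|/2},\qquad e\in E_\nu,\ \nu\ge0.$$

In each of these, the ratio of the bound to the standard deviation is at least $c\,2^{s(\nu-\nu_0)-s|\nu-\nu_0|/2}$. The negative logarithm of its probability is therefore at most $C(1+\nu_0-\nu)$ if $\nu\le\nu_0$, and at most $C\exp(-c2^{s(\nu-\nu_0)})$ otherwise. Summing and using Fact 1(ii), the negative logarithm of the probability of (8) is at most

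$$C2^{\nu_0d}\le C\big(1+(G/\sqrt m)^{d/s}\big).$$

This is at most $m$ when $m$ exceeds a large enough multiple of $G^{2d/(d+2s)}$.

(b) We first show that all the $u_j$ are close to a subspace of dimension at most $4k+2$. Put $\theta=4\sqrt{2k+1}$. Among the sets $S$ of vectors $u_j$ with $i_j\in\Omega$, choose one maximizing $\mathrm{vol}(S)/\theta^{|S|}$. Here $\mathrm{vol}(S)$ is the $|S|$-dimensional volume of the parallelepiped spanned by $S$, and $\mathrm{vol}(\emptyset)=1$.

Adding a vector cannot increase the ratio, so every $u_j$ with $i_j\in\Omega$ is within $\theta$ of the span of $S$. Deleting a vector cannot increase it either, so each member of $S$ is at distance at least $\theta$ from the span of the others. Hence the vectors of the basis dual to $S$ have norm at most $1/\theta$. The members of $S$ correspond to distinct points of $\Omega$.

Suppose $|S|\ge4k+2$. List $4k+2$ members in increasing order of $\omega$, with dual vectors $u_1^*,\dots,u_{4k+2}^*$, and set

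$$v=2\sum_{l=1}^{2k+1}\pm(u_{2l-1}^*-u_{2l}^*).$$

The average of $\|v\|^2$ over all signs is at most $16(2k+1)/\theta^2=1$. Fix signs with $\|v\|\le1$, and put $h=h^*+rv$. Then

$$\ell_{i_j}(h)=\sigma_j(-1+\langle u_j,v\rangle).$$

In each of the $2k+1$ pairs, this equals $\sigma_j$ for one member and $-3\sigma_j$ for the other. The error in (1) is at most $2Lr^2<\sigma_j$. So $\phi(z+h,\cdot)-\psi_+(z)$ takes both strict signs on each pair. Taking the positive point from odd pairs and the negative point from even pairs exhibits $k+1$ components of a superlevel set. This contradicts A4.

Thus $|S|\le4k+1$. After adjoining $g_o$, we have a subspace $V$ of dimension at most $4k+2$ within $\theta$ of every $u_j$.

Split $\xi=\xi'+\xi''$ into its independent components in $V$ and $V^\perp$, and suppose $m\ge32\theta^2$. With probability at least $(3G)^{-(4k+2)}$, all coordinates of $\xi'$ in an orthonormal basis of $V$ have modulus at most $1/G$. Since $\|u_j\|\le G$, this implies $|\langle u_j,\xi'\rangle|\le\sqrt{4k+2}\le\sqrt m/4$ for all $j$. By Chebyshev's inequality and Fact 1(ii),

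$$\Pr\{\max_j|\langle u_j,\xi''\rangle|\le\sqrt m/4\}\ge(1-16\theta^2/m)^{4m}\ge e^{-128\theta^2}.$$

The probability in (3) is therefore at least $\exp(-Ck\log(2G))$. #

**Proof of Proposition 4.** Since the last interpolation, $z$ has moved at most $r\sqrt m$. Hence $\|g_i-\hat g_i\|\le\varepsilon\sqrt m+Lr\sqrt m\le\delta$ for all $i$. Let $h^*$ minimize $\ell$ on $\|h\|\le r$. By Proposition 1(i), $\ell(h^*)\le-\varepsilon r$.

Fix $j$, and write $D=\|h_j-y_j\|$, $\bar g=\sum\lambda_i^jg_i$ and $\tilde g=\sum\lambda_i^j\hat g_i$. At $h_j$, the bracket in (5) differs from $\ell_i(h_j)$ by at most $Lr^2/2+\delta D$. As $\lambda^j$ is supported on maximizers of the bracket,

$$\ell(h_j)-\ell(h^*)\le\langle\bar g,h_j-h^*\rangle+Lr^2+2\delta D.$$

The optimality of $h_j$ in (5) gives

$$2\alpha\langle\tilde g,h_j-h^*\rangle\le\|y_j-h^*\|^2-\|h_j-h^*\|^2-D^2.$$

Projection is nonexpansive. With $\mathbb E_j$ denoting expectation over the $j$th draw, this gives

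$$2\alpha\langle\bar g-\tilde g,h_j-h^*\rangle\le\|h_j-h^*\|^2-\mathbb E_j\|y_{j+1}-h^*\|^2+\alpha^2\delta^2.$$

Combine the three inequalities, use $2\delta D-D^2/(2\alpha)\le2\alpha\delta^2$, and average over $j$. Since $\ell$ is convex,

$$\mathbb E\,\ell(\bar h)-\ell(h^*)\le\frac{r^2}{2\alpha J}+\frac52\alpha\delta^2+Lr^2=\frac{\varepsilon r}4.$$

By Markov's inequality, $\ell(\bar h)\le-\varepsilon r/2$ with probability at least $1/2$. In that case (1) shows that $\bar h$ is successful. #

**The families used in Proposition 5.** From here on, $C$ and the constants in $O(\cdot)$ are absolute. Fix smooth functions $p,w,q,\zeta$ on $R$ as follows.

- $p$ is nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$.
- $w$ takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.
- $q(u)=\int_0^uw$. Thus $|q|\le2$, and $q(u)=u$ on $[-1,1]$.
- $\zeta$ is nonincreasing, zero on $[-\frac14,\frac14]$ and constant on $[2,\infty)$, with $\zeta'=-1$ on $(-\infty,-\frac12]\cup[\frac12,1]$.

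Let $\Lambda(u)=(1-|u|)_+$. Let $\chi(u)=u^2/2$ on $[0,1]$ and $\chi(u)=u-\frac12$ for $u>1$. For a closed convex set $Y$ with projection $\Pi$, the function $\chi(\mathrm{dist}(y,Y))$ has the 1-Lipschitz gradient $(y-\Pi y)/\max\{1,\mathrm{dist}(y,Y)\}$.

The variables are $\tau\in R$, $x\in R^T$ and a vector $y$. Put $p_t=p(x_t)$ for $1\le t\le T$, $p_t=1$ for $t\le0$, and $p_t=0$ for $t>T$. Define

$$B(\tau,x)=\tau-2\int_0^\tau\sum_{t\in\mathbb Z}p_t\Lambda(u-t)\,du+\sum_{t=1}^T\big[\zeta(x_t)-p_{t+1}(2+q(x_t))\big],$$

$$f_i(\tau,x,y)=B(\tau,x)-\gamma\sum_{t=1}^Ta_{it}\,w(\tau-t)\,p_{t-1}\,q(x_t)+b_i(\tau,y). \tag{9}$$

The constant $\gamma\in(0,1)$ is chosen in Fact 3. The variable $\tau$ acts as a clock which follows the number of completed stages $x_t$. The middle term of (9) starts the next stage. There are two choices of $a_{it}\in[0,1]$ and $b_i$.

*Family D.* Here $1\le i\le m$, $y\in R^m$, and $\bar y$ is the mean of the $y_i$. Given sets $S_t\subset\{1,\dots,m\}$ of size at most $m/2$, let $a_{it}=0$ for $i\in S_t$ and $a_{it}=1$ otherwise. Let

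$$b_i=m\,q\big((y_i-\bar y)/\sqrt m\big)+2m\,\chi(\|y\|/\sqrt m).$$

*Family R.* Here $y\in R^{T\times m}$. Put $v_{tj}=\sqrt m\,y_{tj}$, $Y=\{y\mid v_{tj}\ge-1\ \forall t,j\}$, and

$$a_{it}=a_t=p\Big(\frac1m\sum_jp(v_{tj})\Big),\qquad P(y)=\chi(\mathrm{dist}(y,Y)),\qquad b_i=P+e_i.$$

The indices are $0$ and the pairs $(\kappa,j)$, where $1\le j\le m$ and $\kappa$ is a nonempty residue class of $\{1,\dots,T\}$ modulo $\lceil4\sqrt m\rceil$. Let $e_0=0$ and

$$e_{\kappa j}=-m+\sum_{t\in\kappa}w\Big(\frac{\tau-t}{\sqrt m}\Big)\Big[m+3-(\tau-t)^2-m\,q(v_{tj}/m)\Big]. \tag{10}$$

At any point, at most one term of this sum is nonzero or has a nonzero derivative.

**Fact 2.** Both families satisfy (i) and (ii) of Proposition 5. Also $0\le\max_if_i(0)\le3$ and $\max_if_i\ge-CT$. For Family R there is a finite $M=M(T,m)\ge0$ such that $\langle\nabla f_i(X),X\rangle\ge-M$ for all $i$ and all $X=(\tau,x,y)$.

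*Proof.* We have $\partial_\tau B=1-2\sum_tp_t\Lambda(\tau-t)\in[-1,1]$. This equals $-1$ for $\tau\le0$ and $1$ for $\tau\ge T+1$. Hence $B\ge-CT$, while $B(0)=0$. Every partial derivative of $B$ is bounded, so $\|\nabla B\|\le C\sqrt T$. The gradient is continuous and piecewise smooth. The Hessian has bounded entries and a bounded number of nonzero entries in each row, so $\nabla B$ is $C$-Lipschitz.

In Family R, the average $m^{-1}\sum_jp(v_{tj})$ has bounded gradient and a bounded diagonal Hessian. At most four values of $t$ contribute to the middle term of (9) at any point. So in both families that term, its gradient and its Hessian are $O(\gamma)$.

The bracket in (10), where $|\tau-t|\le2\sqrt m$, has value $O(m)$, gradient $O(\sqrt m)$ and Hessian $O(1)$. Its cutoff has first and second derivatives $O(m^{-1/2})$ and $O(m^{-1})$. Thus $e_i$ has value $O(m)$, gradient $O(\sqrt m)$ and Hessian $O(1)$. The same holds for the first term of $b_i$ in Family D. The terms containing $\chi$ do not depend on $i$, and have $2$-Lipschitz gradients of norm at most $2\sqrt m$. This proves (i) and (ii). The bounds on $\max_i f_i$ follow by evaluation at 0 and from $\max_ib_i\ge0$.

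Finally, in Family R each coordinate times the corresponding partial derivative is nonnegative once the coordinate exceeds, in modulus, a bound depending only on $T$ and $m$. Since the gradient is bounded, $M$ exists. #

**Fact 3.** There is an absolute constant $\gamma>0$ such that, in either family, every $(\gamma/4)$-critical point has $x_T>1$.

*Proof.* Let $\lambda$ be the corresponding probability vector, and put $b=\sum\lambda_ib_i$. Since the middle term of (9) and its gradient are $O(\gamma)$,

$$\|\nabla_yb\|=O(\gamma),\qquad\sum\lambda_i(\max_jb_j-b_i)=O(\gamma). \tag{11}$$

We first show that, for small $\gamma$,

$$\partial_\tau b=O(\gamma),\qquad\sum_i\lambda_ia_{it}\ge\tfrac13\ \text{ whenever }1\le t\le T,\ |\tau-t|\le1. \tag{12}$$

*Family D.* Here $\partial_\tau b=0$. If $\|y\|>\sqrt m$, then $\|\nabla_yb\|\ge2\sqrt m-\sqrt m$, contrary to (11). So $\|y\|\le\sqrt m$, and

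$$b_i=\sqrt m(y_i-\bar y)+\|y\|^2,\qquad\nabla_yb=\sqrt m(\lambda-\bar\lambda)+2y,$$

where $\bar\lambda$ is the uniform probability vector. As $\max_i(y_i-\bar y)\ge0$, the second part of (11) gives $\langle\nabla_yb,y\rangle\ge2\|y\|^2-O(\gamma)$. The first part then gives $\|y\|=O(\sqrt\gamma)$. Therefore

$$\sum_i|\lambda_i-1/m|\le\sqrt m\,\|\lambda-\bar\lambda\|=O(\sqrt\gamma).$$

Since $|S_t|\le m/2$, (12) follows.

*Family R.* All partial derivatives of $P$ and of the $e_i$ with respect to $y$ are nonpositive. So (11) gives $\|\nabla P\|<1$. With $\pi_{tj}=(-1-v_{tj})_+$, it follows that

$$\partial P/\partial y_{tj}=-\pi_{tj}/\sqrt m,\qquad v_{tj}\ge-1-\sqrt m\ge-m.$$

Put $\bar e=\max_ie_i\ge0$, so that $\sum\lambda_i(\bar e-e_i)=O(\gamma)$.

Call $i=(\kappa,j)$ *regular* if some $t\in\kappa$ has $|\tau-t|\le\sqrt m$ and $v_{tj}\le m$. Any other index $i\ne0$ has $e_i\le4+\sqrt m-m\le-m/2$. These other indices have total weight $O(\gamma/m)$, and contribute $O(\gamma)$ to $\partial_\tau b$.

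For a regular index, with its associated $t$, we have

$$e_i=3-(\tau-t)^2-v_{tj},\quad\partial_\tau e_i=-2(\tau-t),\quad\partial b/\partial y_{tj}=-\sqrt m\,\lambda_i-\pi_{tj}/\sqrt m.$$

Squaring the last expression and summing over regular indices gives

$$m\sum\lambda_i^2=O(\gamma^2),\qquad\sum\lambda_i\pi_{tj}=O(\gamma^2).$$

At most $7m$ regular indices have $|\tau-t|\le3$. By the Cauchy–Schwarz inequality, their total weight is $O(\gamma)$. The remaining regular indices satisfy

$$1\le|\tau-t|\le(\tau-t)^2-4=-1-v_{tj}-e_i\le\pi_{tj}+(\bar e-e_i),$$

so the sum of $\lambda_i|\tau-t|$ over them is $O(\gamma)$.

Consequently $\partial_\tau b=O(\gamma)$ and $\lambda_0=1-O(\gamma)$. Since $\lambda_0\bar e=O(\gamma)$, we have $\bar e\le1$. If $|\tau-t|\le1$, then (10) forces $v_{tj}\ge1$ for every $j$, so $a_t=1$. This proves (12).

*Both families.* By (12) and criticality, $\|\nabla B\|=O(\gamma)<1$. Every term of $\partial B/\partial x_t$ is nonpositive, and so

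$$\partial B/\partial x_t\le\zeta'(x_t)-p_{t+1}q'(x_t)\le0.$$

Thus each $x_t$ lies in $(-\frac12,\frac12)\cup(1,\infty)$, and $x_{t+1}>1$ implies $x_t>1$. There is therefore a $t_0\in\{0,\dots,T\}$ with $x_t>1$ for $t\le t_0$ and $|x_t|<\frac12$ for $t>t_0$. Then $\partial_\tau B$ equals $-1$ if $\tau\le t_0$ and $1$ if $\tau\ge t_0+1$. Hence $t_0<\tau<t_0+1$.

If $t_0<T$, take $t=t_0+1$. We have $w(\tau-t)=p_{t-1}=q'(x_t)=1$ and $p'(x_t)=0$. By (12),

$$\sum_i\lambda_i\,\partial f_i/\partial x_t\le-\gamma\sum_i\lambda_ia_{it}\le-\gamma/3.$$

This contradicts criticality, so $t_0=T$. #

**Proof of Proposition 5.** Take $\eta=\gamma/24$. The number $\max_if_i(0)$ does not depend on the choices made below. Subtracting it from all the functions gives (iii), and we omit it from the notation.

(a) *Deterministic algorithms.* Use Family D and $F_i(z)=f_i(U^{\mathsf T}z)$, where $U$ has orthonormal columns. Fix the columns for $\tau$ and $y$ in advance. The columns $U_t$ for $x_t$, and the sets $S_t$, are chosen in stages.

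In stage $t$, the columns and sets with smaller indices have been fixed. Answer each call as if the components $x_t,\dots,x_T$ of its point and direction were zero, and as if the index of a gradient call belonged to $S_t$. After $\lfloor m/2\rfloor$ gradient calls, end the stage. Let $S_t$ be the set of indices used in those calls. Choose $U_t$ orthogonal to the existing columns and to all points and directions submitted so far. This is possible for large $n$, since the number of calls is bounded independently of $n$.

These answers are well defined and consistent with all later choices. Indeed, suppose $x_t=\dots=x_T=0$. Since $q(0)=p(0)=p'(0)=\zeta'(0)=0$, the values of the $f_i$, and their derivatives in $\tau,y,x_1,\dots,x_{t-1}$, do not depend on $S_t,\dots,S_T$. The derivatives in $x_{t+1},\dots,x_T$ vanish. The derivative in $x_t$ vanishes when $i\in S_t$, and it does not enter a scan because the direction has no $x_t$ component.

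Since $Tm/4<T\lfloor m/2\rfloor$, the algorithm stops before stage $T$ ends. Let the current set $S_t$ consist of the indices used in the current stage, and let later sets be empty. Choose the remaining columns orthogonal also to the output. Then the output has $x_T=0$, and by Fact 3 it is not $\eta$-critical.

(b) *Randomized algorithms.* Use Family R. Let $\Gamma=C(\sqrt T+\sqrt m)\ge1$ bound its gradients, and put $R_0=4\Gamma+M/\eta$. Define

$$\rho(z)=2R_0\,q\Big(\frac{\|z\|}{2R_0}\Big)\frac z{\|z\|},\qquad H(z)=(4\Gamma)^2\chi\Big(\frac{(\|z\|-R_0)_+}{4\Gamma}\Big),$$

$$F_i(z)=f_i(U^{\mathsf T}\rho(z))+H(z),$$

with $\rho(0)=0$. The map $\rho$ is the identity on $\|z\|\le2R_0$, and $\|\rho\|\le4R_0$. Its Jacobian $D\rho$ has norm at most 1 and is $(C/R_0)$-Lipschitz. The gradient of $H$ points radially outward and has norm $\min\{(\|z\|-R_0)_+,4\Gamma\}$.

Let the $1+T+Tm$ columns of $U$ have independent centered Gaussian entries of variance $1/n$. Call $U$ *good* if its singular values lie in $[\frac12,2]$. The probability of this tends to 1 as $n\to\infty$. For good $U$, Fact 2 and the chain rule give (i)–(iii).

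*Critical points.* Suppose $U$ is good and $z$ is $\eta$-critical, with probability vector $\lambda$. Then $\|\nabla H(z)\|\le2\Gamma+\eta<4\Gamma$. Hence $\|z\|<2R_0$, and $\rho$ is the identity near $z$. If $\|z\|\le R_0$, then $\nabla H(z)=0$. Otherwise, taking the inner product of $\sum\lambda_i\nabla F_i(z)$ with $z/\|z\|$ and using Fact 2 gives $\|\nabla H(z)\|\le\eta+M/R_0\le2\eta$. In either case $\|\sum\lambda_i\nabla f_i(U^{\mathsf T}z)\|\le6\eta=\gamma/4$. By Fact 3,

$$\text{the coordinate }x_T\text{ of }U^{\mathsf T}\rho(z)\text{ exceeds }1. \tag{13}$$

*Hidden columns.* Say that a gradient call $(z,i)$ *opens* a column of $U$ if the corresponding component of $\nabla f_i(U^{\mathsf T}\rho(z))$ is nonzero. The *probes* are the vectors $\rho(z)$ for all calls and for the output, together with $D\rho(z)h$ for all scans. Their number is at most some $Q$ independent of $n$.

Fix a column $u$, and condition on the other columns and on the random seed. Until $u$ is opened, the replies depend on $u$ only through its inner products with the probes. These inner products also determine whether a call opens $u$. Orthonormalize the probes in order, up to and including the call which opens $u$, or to the end if there is none. The inner product of $u$ with each new unit vector is conditionally centered Gaussian with variance $1/n$. So the projection of $u$ on the span of these probes has expected squared norm at most $Q/n$.

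Recall that $\|\rho\|\le4R_0$. Markov's inequality and a union bound over the columns show that the following event has probability tending to 1:

$$\text{at each call and at the output, all coordinates not previously opened have modulus at most }\tfrac1{4\sqrt m}. \tag{14}$$

*Counting calls.* Assume (14). For an unopened coordinate $y_{tj}$ we have $|v_{tj}|\le\frac14$, so the derivatives of $P$ and $a_t$ in that coordinate vanish. Only $e_i$ can open it. By (10), each gradient call opens at most one new $y$ column.

For an unopened coordinate $x_t$,

$$\partial f_i/\partial x_t=-p_{t+1}-\gamma\,a_t\,w(\tau-t)\,p_{t-1}.$$

By induction, the $x$ columns are opened one at a time and in order. Opening $x_t$ requires $a_t\ne0$, and hence requires that more than $m/2$ of the columns $y_{t1},\dots,y_{tm}$ be open already. Opening $x_T$ therefore takes more than $Tm/2$ gradient calls. So $x_T$ is never opened, and (13) fails at the output.

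For large $n$, the probability that $U$ is good and (14) holds exceeds $9/10$. On this event the output is not $\eta$-critical. If the algorithm succeeded with probability at least $2/3$ for every good $U$, its overall success probability would be at least $3/5$, a contradiction. Some good $U$ therefore satisfies (iv). #
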